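# The Bayesian Bootstrap Beyond Proportional Hazards: Posterior Contraction and a Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proportional hazards model, the Bayesian bootstrap removes the baseline hazard and leaves Cox's partial likelihood. In other survival models it leaves a high-dimensional integral which, under random censoring, is not the probability of the data. We show that the resulting posterior is nevertheless the exact posterior of an auxiliary experiment driven by i.i.d. latent variables. This yields a general contraction theorem for regression models with an unknown time transformation. We assume prior mass and entropy conditions, and a smoothness and tail condition on the true hazard. The survival curves are then recovered, in a censoring-weighted Hellinger distance, at the rate set by the prior on the regression part, provided this rate lies between $(\log n)^3/\sqrt n$ and $o(1/\log n)$. The transformation need only be continuous and strictly increasing, censoring need only be conditionally independent, and follow-up need not be truncated. The theorem covers Gaussian process priors in linear transformation models with extreme value, logistic, normal or Student errors. For additive links of known smoothness $p>1/2$, under positivity conditions on design and censoring, it gives the minimax rate without a logarithmic factor. For additive models of frailty type with bounded follow-up and smooth design and censoring laws, we also prove an efficient Bernstein–von Mises theorem.

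**Keywords:** Bayesian bootstrap, Gaussian process prior, posterior contraction rate, rank likelihood, transformation model.

**MSC2020 subject classifications:** Primary 62F15; secondary 62G20, 62N02.

## 1 Introduction

The partial likelihood (Cox, 1975) allows covariate effects in the proportional hazards (PH) model to be studied without modeling the baseline. The Bayesian bootstrap (BB) prior of Kim and Lee (2003) gives a Bayesian the same freedom. Kim, Yoo and Kim (2024) combined it with a spline prior on an additive link function and obtained the minimax rate up to a logarithmic factor. They left open the extension to transformation models, and to priors other than sieves, such as Gaussian processes.

Both problems are cases of one question. Suppose that a survival time $X$ and a covariate $Z$ satisfy

$$P(X\le t\mid Z=z)=F_\theta(\Lambda(t),z),\tag{1}$$

where $\theta$ may be infinite-dimensional and $\Lambda$ is an unknown increasing function, which we call the clock. The main example is the linear transformation model

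$$P(X\le t\mid Z=z)=F\{H(t)+f(z)\},\tag{2}$$

which includes the PH, proportional odds and probit models. Does the BB prior eliminate the clock at no cost in rate, for general families and general priors on $\theta$?

Outside the PH model, integrating out the clock leaves an integral with one variable for each failure. This is the generalized rank likelihood (Kalbfleisch and Prentice, 1973; Pettitt, 1982; Doksum, 1987; Dabrowska and Doksum, 1988). It is the probability of the ranks under no censoring or progressive type II censoring, but in general not under random censoring. The theory of Ghosal, Ghosh and van der Vaart (2000) therefore does not apply directly to it. Nor does that theory apply to the pair $(\theta,\Lambda)$, because the BB prior is improper and depends on the data.

Earlier results cover parts of the problem. For the PH model with a linear predictor, Bernstein–von Mises (BvM) theorems are due to Kim and Lee (2003), Kim (2006), Castillo (2012) and Miller (2021). For parametric transformation models, Bickel and Ritov (1997) studied local asymptotic normality of ranks, and Murphy, Rossini and van der Vaart (1997) and Zeng and Lin (2006) established efficiency of maximum likelihood. Kowal and Wu (2023) proved consistency of a different bootstrap scheme for transformed regression. Feldman and Gu (2026) proved a Doob-type consistency theorem for rank posteriors in copula models. We know of no contraction rate for the BB posterior of a nonparametric link in a censored model other than the PH model.

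We make three contributions.

1. We identify the BB posterior with the exact posterior of an auxiliary experiment (Proposition 1). The construction adapts progressive censoring to arbitrary conditionally independent censoring.
2. We prove a general contraction theorem for (1), with regularity of the hazard required only at the truth (Theorem 1). We apply it to Gaussian priors in (2) (Theorem 2 and Corollary 1).
3. We prove an efficient BvM theorem for additive models of frailty type, under bounded follow-up and smoothness conditions (Theorem 3).

Section 2 describes the model and the posterior. Section 3 gives the contraction rates, Section 4 the BvM theorem, and Section 5 concluding remarks. All proofs are in the Appendix.

## 2 Model, prior and posterior

### 2.1 Model and data

Let $(X_i,C_i,Z_i)$, $i\le n$, be i.i.d., with $X_i$ and the censoring time $C_i\in(0,\infty]$ independent given $Z_i$. The data $\mathcal D_n$ consist of $T_i=X_i\wedge C_i$, $\delta_i=1\{X_i\le C_i\}$ and $Z_i$. Write

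$$N_i(t)=1\{T_i\le t,\ \delta_i=1\},\qquad \bar G(t\mid z)=P(C>t\mid Z=z).$$

Let $\alpha_\theta(s,z)>0$, $s>0$, be a jointly measurable family of hazards. Assume that $A_\theta(s,z)=\int_0^s\alpha_\theta(u,z)\,du$ is finite and tends to infinity with $s$, and put $F_\theta=1-e^{-A_\theta}$. The true conditional distribution function $F^*(t,z)$ has the form (1) with a hazard $\alpha^*$ and a clock $\Lambda^*$. We assume only that $\Lambda^*$ is an increasing homeomorphism of $[0,\infty)$.

For model (2), let $\lambda$ and $A$ be the hazard and cumulative hazard of $F$. Then (1) holds with $\Lambda=A(H)$ and

$$\alpha_f(s,z)=\lambda\{x+f(z)\}/\lambda(x),\qquad x=A^{-1}(s).\tag{3}$$

### 2.2 Prior

Let $t_1<\dots<t_q$ be the failure times, $i_k$ the subject who fails at $t_k$, and $R_k=\{i:T_i\ge t_k\}$. The BB takes $\Lambda$ to be a step function with jumps at the $t_k$. It uses the likelihood

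$$\prod_{i=1}^n\{\alpha_\theta(\Lambda(T_i),Z_i)\,\Delta\Lambda(T_i)\}^{\delta_i}\exp\{-A_\theta(\Lambda(T_i),Z_i)\}$$

and the prior density $\prod_k1/\Delta\Lambda(t_k)$ for the jumps. The parameter $\theta$ has an arbitrary proper prior $\Pi$, which may depend on $n$.

### 2.3 The BB posterior as an exact posterior

Put $s_k=\Lambda(t_k)$ and $s_0=0$. The posterior is $\Pi(d\theta,ds\mid\mathcal D_n)\propto L(\theta,s)\,ds\,\Pi(d\theta)$ on $s_1<\dots<s_q$, where

$$L(\theta,s)=\prod_{k=1}^q\alpha_\theta(s_k,Z_{i_k})\exp\Big\{-\int_{s_{k-1}}^{s_k}\sum_{i\in R_k}\alpha_\theta(u,Z_i)\,du\Big\}.\tag{4}$$

It is proper, since $0<\int L\,ds\le1$. In the PH model, $\int L\,ds$ is the partial likelihood. The measure $L\,ds$ is invariant under smooth changes of the scale of $s$, and it depends on the observed times only through their order.

Define the oracle partial likelihood by

$$L^*=\prod_k\pi_{k,i_k},\qquad \pi_{ki}=\frac{\alpha^*(\Lambda^*(t_k),Z_i)}{D_k},\qquad D_k=\sum_{i\in R_k}\alpha^*(\Lambda^*(t_k),Z_i).$$

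Let $P^*$ be the true joint law of $\mathcal D_n$ and $C_1,\dots,C_n$.

**Proposition 1.** *For every $\theta$, the measure $dQ_\theta=\{L(\theta,s)/L^*\}\,ds\,dP^*$ is a probability measure. It can be realized with i.i.d. triples $(Z_i,C_i,U_i)$, where $(Z_i,C_i)$ has its true law and $U_i$ has conditional distribution function $F_\theta(\cdot,Z_i)$, in such a way that*

$$N_i(t)=1\{U_i\le\Lambda(t)\}\ \text{ for all }t\le C_i,\qquad \Lambda(T_i)=U_i\wedge\Lambda(C_i).\tag{5}$$

Thus the BB posterior is the conditional law of $(\theta,s)$ given the data under $\Pi(d\theta)Q_\theta$. In this experiment the true mechanism decides when a failure occurs, and the model decides who fails. By (5), the survival status at any time is obtained by thresholding i.i.d. variables, so no entropy bound for the clock will be needed.

## 3 Posterior contraction rates

We use the following conditions, of which Theorem 1 needs only the first.

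**(A1)** Each $\alpha^*(\cdot,z)$ is continuously differentiable. With $e(s,z)=s\,\partial_s\log\alpha^*(s,z)$, there is $K>1$ such that $|\log\alpha^*(1,z)|\le K$, $|e|\le K$, and $e\ge-1+1/K$ for $s\notin[1/K,K]$.

**(A2)** In (2), $F$ has a positive density and finite Fisher information for location, and $\varphi=\log\lambda$ is continuously differentiable. As $|x|\to\infty$, uniformly for $y$ in bounded sets,
$$\varphi'(x+y)-\varphi'(x)=o\{\lambda(x)/A(x)\},\qquad \varphi'(x+y)=O(1+|\log A(x)|).$$

**(A3)** For some $t_0>0$, $\inf_z\bar G(t_0\mid z)>0$.

**(A4)** $Z$ has $b$ coordinates, each ranging over $[0,1]$ or $\{0,1\}$. Its density $p_Z$ relative to the uniform product measure $\mu=\bigotimes_a\mu_a$ is bounded away from zero and infinity. The true link is $f^*=\sum_af_a^*(z_a)$, with $\int f_a^*\,d\mu_a=0$ and $f_a^*$ in the Hölder space $C^p$ for some $p>1/2$.

Condition (A1) needs to hold in only one scale for $s$, and it does not restrict $\Lambda^*$. Condition (A2) is trivial for the PH model. For the logistic and other gamma frailty models it holds because $\varphi''=O(e^{-|x|})$. For normal errors, $\varphi''=O(1)$ and $\lambda/A\sim|x|$ at $-\infty$, while $\varphi''=O(x^{-2})$ and $\lambda/A\sim2/x$ at $+\infty$. For Student errors, $\varphi''=O(x^{-2})$ and $\lambda/A\gtrsim1/(|x|\log|x|)$.

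### 3.1 General models and priors

Let $h(u,v)$ be the Hellinger distance between Bernoulli laws with means $u$ and $v$. Define

$$d^2(\theta,\Lambda)=\sup_{t\ge0}\int h^2\{F_\theta(\Lambda(t),z),F^*(t,z)\}\,\bar G(t\mid z)\,dP_Z(z),$$

$$\varrho^2(\theta,\theta')=\sup_{s\ge0}\int h^2\{F_\theta(s,z),F_{\theta'}(s,z)\}\,dP_Z(z),$$

$$B(\epsilon)=\{\theta:|\log\alpha_\theta(s,z)-\log\alpha^*(s,z)|\le\epsilon(1+|\log s|)\text{ for all }s,z\}.$$

We call a sequence $\epsilon_n$ *admissible* if $n\epsilon_n^2\ge(\log n)^6$ and $\epsilon_n\log n\to0$.

**Lemma 1.** *Under (A1) there is $C_0=C_0(K)$ such that, for admissible $\epsilon_n$, with probability tending to one,*
$$\iint\frac{L(\theta,s)}{L^*}\,ds\,\Pi(d\theta)\ge\Pi\{B(\epsilon_n)\}\,e^{-C_0n\epsilon_n^2}.$$

**Theorem 1.** *Assume (A1). Let $\epsilon_n$ be admissible and $\bar\epsilon_n\ge\epsilon_n$. Suppose that there are sets $\Theta_n$, with $\varrho$-covering numbers $\mathcal N(\cdot,\Theta_n,\varrho)$, such that*

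$$\Pi\{B(\epsilon_n)\}\ge e^{-n\epsilon_n^2},\qquad \Pi(\Theta_n^c)\le e^{-(C_0+2)n\epsilon_n^2},\qquad \log\mathcal N(\bar\epsilon_n,\Theta_n,\varrho)\le n\bar\epsilon_n^2.\tag{6}$$

*Then for some $M=M(K)$,*
$$\Pi\{d(\theta,\Lambda)>M\bar\epsilon_n\mid\mathcal D_n\}\to0$$
*in probability. The convergence is uniform over all clocks $\Lambda^*$ and all conditional censoring distributions.*

The conditions (6) involve neither the clock nor the censoring. Away from the truth, the hazards may be unbounded or discontinuous.

### 3.2 Gaussian process priors

For a centered Gaussian prior with reproducing kernel Hilbert space $\mathbb H$, define the concentration function

$$\Phi_{f^*}(\epsilon)=\inf_{\xi\in\mathbb H:\,\|\xi-f^*\|_\infty<\epsilon}\|\xi\|_{\mathbb H}^2-\log\Pi(\|f\|_\infty<\epsilon).$$

The link in (2) is identified only up to a constant.

**Theorem 2.** *Assume model (2), (A2) and (A3), with $Z$ in a compact metric space $\mathcal Z$ and $f^*$ continuous. Let $\Pi$ be a centered Gaussian measure on $C(\mathcal Z)$ with $\Phi_{f^*}(\epsilon_n)\le n\epsilon_n^2$ for an admissible $\epsilon_n$. Then for some $M$, with posterior probability tending to one in probability,*

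$$d(f,\Lambda)\le M\epsilon_n\qquad\text{and}\qquad\inf_{c\in\mathbb R}\int\min\{|f-f^*-c|,1\}^2\,dP_Z\le M^2\epsilon_n^2.$$

For additive links, give the components independent priors as follows. For a continuous covariate, take the Riemann–Liouville process

$$\sum_{j=0}^{\lceil p\rceil}\zeta_jx^j+\int_0^x(x-u)^{p-1/2}\,dW(u),$$

where the $\zeta_j$ are standard normal and $W$ is a Brownian motion, all independent. For a binary covariate, take two independent standard normal values. Center each component so that $\int f_a\,d\mu_a=0$.

**Corollary 1.** *Assume model (2) and (A2)–(A4), and use this prior. Then for some $M$, with posterior probability tending to one in probability,*

$$\max_a\|f_a-f_a^*\|_{L^2(\mu_a)}\le Mn^{-p/(2p+1)}\qquad\text{and}\qquad\|f-f^*\|_\infty\le2b.$$

If some covariate is continuous, this rate is minimax even when $H^*$ is known. Indeed, the Hellinger distance between the laws of one observation under two links is then $O(\|f-f'\|_2)$, and Assouad's lemma gives the usual lower bound.

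*Remark.* Theorem 1 also allows an unknown error distribution. Let $F$ be logistic and give the error the hazard $\lambda(x)\exp\{w(F(x))\}$. Suppose that $f^*$ is bounded, $w^*\in C^1[0,1]$, and the prior for $w$ is supported on a bounded subset of $C[0,1]$. Then (A1) holds. Both $\varrho$ and the log hazard ratio to the truth are bounded by a multiple of the uniform distance in $(f,w)$. So (6) follows from its analogues for $f$ and $w$ in the uniform norm.

## 4 A Bernstein–von Mises theorem

For uncertainty quantification we add one condition.

**(A5)** $F(x)=1-\exp\{-\Gamma(e^x)\}$, where $\Gamma$ is smooth on $[0,\infty)$, $\Gamma(0)=0$ and $\Gamma'>0$. For some $\tau<\infty$, $C\le\tau$ and $\inf_zP(C=\tau\mid Z=z)>0$. The functions $p_Z$ and $\bar G(t\mid\cdot)$, $t<\tau$, lie in a bounded subset of $C^p$.

This covers the PH, proportional odds and gamma frailty models. In this section we use the scale $\Lambda=e^H$, so that $P(X>t\mid z)=\exp\{-\Gamma(\Lambda(t)e^{f(z)})\}$. Consider a nonconstant functional

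$$\psi(f,\Lambda)=\sum_a\int\nu_af_a\,d\mu_a+\int_0^\tau\nu_0\,d\Lambda,$$

where $\nu_a\in C^p$, and $\nu_0$ is left-continuous and of bounded variation. Examples are the coefficient of a binary covariate, a smooth contrast of a nonlinear effect, and $\Lambda(t)$. Write $P$ for the true law of one observation and $\mathbb P_n$ for the empirical measure.

**Theorem 3.** *Assume model (2), (A2), (A4) and (A5), and use the prior of Corollary 1. Then $\psi$ has an efficient influence function $\dot\ell$. With $V=P\dot\ell^2$ and $\hat\psi=\psi(f^*,\Lambda^*)+\mathbb P_n\dot\ell$, the posterior law of $\sqrt n(\psi-\hat\psi)$ converges weakly to $N(0,V)$ in probability.*

Equal-tailed credible intervals for $\psi$ therefore have asymptotically exact coverage and efficient length. No smoothness of $\Lambda^*$ is required.

## 5 Concluding remarks

Proposition 1 reduces statements about the BB posterior to exponential inequalities for i.i.d. variables. This is what makes the elimination of the baseline as effective in general transformation models as it is in the PH model.

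The results have limits. The lower bound $(\log n)^3/\sqrt n$ on admissible rates is probably not sharp. Theorem 3 does not cover normal errors, unbounded follow-up, or point evaluations of a nonlinear component. Delayed entry and time-dependent covariates would require a replacement for (5).

## Appendix: Proofs

Constants $C$ may change from line to line and do not depend on $n$.

### A.1 Proof of Proposition 1

Replacing all times by their images under $\Lambda^*$, we may assume $\Lambda^*(t)=t$. Condition on all $Z_i$ and $C_i$. Let $D(t)$ be the sum of $\alpha^*(t,Z_i)$ over subjects with $C_i\ge t$ who have not failed before $t$.

Under $P^*$ the failures can be generated in order, using i.i.d. standard exponential variables $E_k^*$. Step $k$ has two parts.

(a) Find $t_k$ from $\int_{t_{k-1}}^{t_k}D(t)\,dt=E_k^*$, and stop if there is no solution.

(b) Draw $i_k\in R_k$ with probabilities $\pi_{ki}$.

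Multiplication by $L/L^*$ leaves (a) unchanged. It replaces (b) by a draw of $(s_k,i_k)$ whose density is the $k$th factor of (4). This factor is the joint density of the minimum, and its index, of independent variables with hazards $\alpha_\theta(\cdot,Z_i)$, $i\in R_k$, each conditioned to exceed $s_{k-1}$. Hence $Q_\theta$ is a probability measure.

Now draw all the $U_i$ at the outset, independently of the $E_k^*$. At step $k$, let $s_k$ be the minimum of $U_i$ over $R_k$, and $i_k$ its index. We have $R_k\subset R_{k-1}\setminus\{i_{k-1}\}$. By induction, given the past and $t_k$, the $U_i$ with $i\in R_k$ are independent and conditioned only to exceed $s_{k-1}$. So this construction realizes $Q_\theta$.

If $t_k\le C_i$, subject $i$ belongs to each of $R_1,\dots,R_k$ until it fails. It has therefore failed by step $k$ exactly when $U_i\le s_k$. If it fails at step $k$, then $U_i=s_k$. This proves (5). ∎

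### A.2 Proof of Lemma 1

**Step 1: choice of scale.** Put $u=\log s$, and let $\bar u$ be $u$ clipped to $[-\log K,\log K]$. Define $v$ by $v(0)=0$ and $dv/du=c\,e^{-(K+1)\bar u}$. The true hazard with respect to $v$ has logarithmic derivative

$$\frac{du}{dv}\big[1+e+(K+1)1\{|u|<\log K\}\big].$$

For a suitable $c$, this lies in $[1-K_0,1]$ with $K_0<1$. Take $e^v$ as the new $s$. Then $\alpha^*$ is nonincreasing in $s$, $s^{K_0}\alpha^*$ is nondecreasing, and $\log\alpha^*(1,z)$ is bounded.

Since $|v|\asymp|u|$, the set $B=B(\epsilon_n)$ satisfies its defining inequality in the new scale with $\epsilon=C\epsilon_n$. As before, take $\Lambda^*(t)=t$. The function $D(t)$ is now nonincreasing, so $a_k=1/D_k$ is nondecreasing. Put

$$a_0=0,\qquad\sigma_k=\sum_{j\le k}a_j,\qquad\upsilon_k=a_k/\sigma_k\le1.$$

**Step 2: an auxiliary clock.** Assume $\Pi(B)>0$. Draw $\theta$ from $\Pi(\cdot\mid B)$ and put $s_k=\sum_{j\le k}a_jE_j$, with new independent standard exponentials $E_j$. Let $\bar E$ denote expectation over $\theta$ and the $E_j$ only. The density of $s$ is $\prod_kD_ke^{-E_k}$. Define

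$$\rho_{ki}(u)=\frac{\alpha_\theta(u,Z_i)}{\alpha^*(t_k,Z_i)},\qquad\bar\rho_k=\sum_{i\in R_k}\pi_{ki}\rho_{ki}.$$

By Jensen's inequality,

$$\log\frac{\iint L\,ds\,d\Pi}{L^*\,\Pi(B)}\ge\sum_{k\le q}\bar E\Big[\log\rho_{k,i_k}(s_k)-\int_{s_{k-1}}^{s_k}D_k\{\bar\rho_k(u)-1\}\,du\Big].$$

A standard exponential $E$ satisfies $\mathrm E\int_0^Eg(x)\,dx=\mathrm E\,g(E)$. So the $k$th term equals

$$\eta_k=\bar E\{\log\rho_{k,i_k}(s_k)-\bar\rho_k(s_k)+1\}.$$

Given the past and $t_k$, the index $i_k$ has law $\pi_{k\cdot}$. The conditional mean of $\eta_k$ is therefore at least $-c_k$, and its conditional variance is at most $c_k$, where

$$c_k=\bar E\sum_{i\in R_k}\pi_{ki}\{\log\rho_{ki}(s_k)\}^2\max\{1,\rho_{ki}(s_k)\}.$$

The quantity $c_k$ is known before $i_k$ is drawn. Stop just before $\sum c_k$ exceeds $x$ and apply Chebyshev's inequality to get

$$P^*\Big(\sum\eta_k<-2x\Big)\le P^*\Big(\sum c_k>x\Big)+1/x.$$

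It remains to prove that $\sum c_k\le Cn\epsilon_n^2$ with probability tending to one.

**Step 3: the true clock.** By Step 1, $|\log X_i|$ has exponential tails. With probability tending to one, we therefore have

$$\max_i|\log X_i|\le C\log n,\qquad\sum_i(1+|\log X_i|)^2\le Cn,$$

and, by Bernstein's inequality,

$$\Big|\sum_{j=l}^k(E_j^*-1)\Big|\le C\log n\,\sqrt{k-l+1}\qquad(1\le l\le k\le n).$$

Work on this event. Then $n^{-C}\le a_k\le n^C$, and so

$$\sum_k\upsilon_k\le1+\log(\sigma_q/\sigma_1)\le C\log n.$$

Monotonicity of $D$ gives $a_{j-1}E_j^*\le t_j-t_{j-1}\le a_jE_j^*$. Summing,

$$0\le\sum_{j\le k}a_jE_j^*-t_k\le Ca_k\log n.$$

Summation by parts and the Cauchy–Schwarz inequality give

$$\Big|\sum_{j\le k}a_j(E_j^*-1)\Big|\le C\log n\sum_{l\le k}(a_l-a_{l-1})\sqrt{k-l+1}\le C\log n\,\sqrt{a_k\sigma_k}.$$

Hence $V_k^*=t_k/\sigma_k$ satisfies

$$|V_k^*-1|\le C\sqrt{\upsilon_k}\,\log n,\qquad n^{-C}\le V_k^*\le C\log n.\tag{7}$$

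**Step 4: the bound on $c_k$.** Given the data, $V_k=s_k/\sigma_k$ is a weighted average of standard exponentials, with variance at most $\upsilon_k$. Jensen's inequality gives $\bar EV_k^{-\kappa}\le C$ for each $\kappa<1$. The lower-tail bound for sums of nonnegative variables gives $\bar P(V_k<1/2)\le e^{-1/(16\upsilon_k)}$.

Put $K_1=(1+K_0)/2$ and $Y_k=\max(V_k,1/V_k)^{K_1}$. On $V_k\ge1/2$ we have $Y_k\log^2V_k\le C(V_k-1)^2$. On the complement we use Hölder's inequality and the two preceding bounds. This yields

$$\bar EY_k\le C,\qquad\bar E(Y_k\log^2V_k)\le C\upsilon_k.$$

Let $w_k=1+|\log t_k|$. The definition of $B$ and Step 1 imply

$$|\log\rho_{ki}(s_k)|\le\epsilon w_k+(K_0+\epsilon)|\log(V_k/V_k^*)|.$$

Because $\alpha^*$ is nonincreasing and $\epsilon\log n\to0$, they also imply $\max\{1,\rho_{ki}(s_k)\}\le C(1\vee V_k^*)Y_k$. Thus

$$c_k\le C(1\vee V_k^*)(\epsilon^2w_k^2+\log^2V_k^*+\upsilon_k).$$

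If the first bound in (7) is at most $1/2$, then $c_k\le C(\epsilon^2w_k^2+\upsilon_k\log^2n)$. Otherwise $c_k\le C\log^3n\le C\upsilon_k\log^5n$. Summing gives $\sum c_k\le C(n\epsilon^2+\log^6n)$, as required. ∎

### A.3 Proof of Theorem 1

We follow the testing method of Ghosal et al. (2000), with robust statistics in the spirit of Baraud (2011).

Let $\Omega_n$ be the event of Lemma 1. For any measurable set $\mathcal B$ of values of $(\mathcal D_n,C_1,\dots,C_n,\theta,s)$, with sections $\mathcal B_\theta$, Proposition 1 and (6) give

$$E^*\big[1_{\Omega_n}\Pi(\mathcal B\mid\mathcal D_n)\big]\le e^{(C_0+1)n\epsilon_n^2}\int Q_\theta(\mathcal B_\theta)\,\Pi(d\theta).\tag{8}$$

In particular, $\Theta_n^c$ has negligible posterior mass.

Let $\theta_j$ range over an $\bar\epsilon_n$-net of $\Theta_n$. For $u,t\ge0$, let $m^*$, $m^j$ and $m$ be the Bernoulli mass functions, in $y\in\{0,1\}$, with means $F^*(t,z)$, $F_{\theta_j}(u,z)$ and $F_\theta(u,z)$. Integrals and norms below refer to $\bar G(t\mid z)\,dP_Z(z)$ times counting measure in $y$. Put

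$$g=\frac{m^j-m^*}{m^j+m^*+1/n},\qquad J=\int g\,(m^j-m^*),\qquad S=\frac1n\sum_i1\{C_i>t\}\,g(N_i(t),Z_i).$$

Then $|g|\le1$, both $\int g^2m^j$ and $\int g^2m^*$ are at most $J$, and $\|\sqrt{m^j}-\sqrt{m^*}\|^2\le2J+2/n$.

We need a deviation bound that is uniform in $u$ and $t$. Fix $j$ and any law for $(Z,C,U)$. The functions $1\{C>t\}g(1\{U\le v\},Z)$, indexed by $(u,t,v)$, are $Cn$-Lipschitz functions of four monotone one-parameter families with values in $[0,1]$. These families are $1\{C>t\}$, $1\{U\le v\}$, $F_{\theta_j}(u,Z)$ and $F^*(t,Z)$. Each is covered by $O(n^3)$ brackets of $L^1$-size $n^{-3}$. So the whole class is covered by $O(n^{12})$ brackets of size $O(n^{-2})$.

Apply Bernstein's inequality to the bracket endpoints, clipped to $[-1,1]$. For $x^2\ge1/n$, with probability at least $1-Cn^{12}e^{-nx^2}$, every function $k$ in the class satisfies

$$|\text{sample mean of }k-\text{mean of }k|\le C(x\|k\|_2+x^2).\tag{9}$$

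Take $x=C'\bar\epsilon_n$ with $C'$ large. Under $P^*$, apply (9) with $U=X$ and $v=t$, and take a union bound over $j$. With probability tending to one, for all $j,u,t$,

$$\Big|S-\int gm^*\Big|\le C(x\sqrt J+x^2).$$

Under $Q_\theta$, choose $j$ with $\varrho(\theta,\theta_j)\le\bar\epsilon_n$, and use (5) with $u=v=\Lambda(t)$. Since $\|g\sqrt m\|\le\sqrt J+\bar\epsilon_n$, we obtain, for all $t$,

$$\Big|S-\int gm\Big|\le C(x\sqrt J+x^2),$$

except on a set of $Q_\theta$-probability $Cn^{12}e^{-nx^2}$. By (8), the exceptional set has negligible posterior mass.

The Cauchy–Schwarz inequality gives $|\int g(m-m^j)|\le\bar\epsilon_n(2\sqrt J+\bar\epsilon_n)$. Combining the last three bounds yields $J\le C(x\sqrt J+x^2)$, and hence $J\le Cx^2$. Therefore $\|\sqrt m-\sqrt{m^*}\|\le Cx$ for all $t$. None of the bounds depends on $\Lambda^*$ or $\bar G$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

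By (3), $e(s,z)=[\varphi'\{x+f^*(z)\}-\varphi'(x)]A(x)/\lambda(x)$. Under (A2) this is bounded and tends to zero at both ends, so (A1) holds. The second part of (A2) shows that $\|f-f^*\|_\infty\le\epsilon\le1$ implies $f\in B(C\epsilon)$. Finite Fisher information and the data processing inequality give $\varrho(f,f')\le C\|f-f'\|_\infty$.

We use Theorem 2.1 of van der Vaart and van Zanten (2008). If $\Phi_{f^*}(\epsilon_n)\le n\epsilon_n^2$, it gives $\Pi(\|f-f^*\|_\infty<2\epsilon_n)\ge e^{-n\epsilon_n^2}$. For each $c>1$ and large $n$, it also gives sets $\Theta_n$ with

$$\Pi(\Theta_n^c)\le e^{-cn\epsilon_n^2},\qquad\log\mathcal N(3\epsilon_n,\Theta_n,\|\cdot\|_\infty)\le6cn\epsilon_n^2.$$

So (6) holds with constant multiples of $\epsilon_n$, and the bound on $d$ follows.

For $x$ in a compact set, $h\{F(x+r),F(x)\}\ge c\min(|r|,1)$. Apply this at time $t_0$ with $r=f-f^*+H(t_0)-H^*(t_0)$, and use (A3). This proves Theorem 2.

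For the corollary, Theorem 4.3 of the same paper states that the Riemann–Liouville process has concentration function $O(\epsilon^{-1/p})$ at every element of $C^p[0,1]$. Centering and taking finite independent sums preserve this order. So Theorem 2 applies with $\epsilon_n\asymp n^{-p/(2p+1)}$.

Put $r_a=f_a-f_a^*$. Comparing two covariate vectors that differ only in coordinate $a$, and using (A4), we find constants $c_a$ with

$$\int\min\{|r_a-c_a|,1\}^2\,d\mu_a\le C\epsilon_n^2.$$

Since $p>1/2$, the prior paths lie in $C^{1/2}$. Fernique's theorem and (8) allow us to assume $\|r_a\|_{C^{1/2}}\le C\sqrt n\,\epsilon_n$.

If $|r_a-c_a|\ge1$ at some point, then $|r_a-c_a|\ge1/2$ on a set of measure at least $c/(n\epsilon_n^2)$. This contradicts the last display, because $n\epsilon_n^4\to0$. Hence $\|r_a-c_a\|_\infty<1$ and $\|r_a-c_a\|_2\le C\epsilon_n$. Centering gives $|c_a|\le C\epsilon_n$, and both claims follow. ∎

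### A.5 Proof of Theorem 3

We use the Laplace transform method of Castillo and Rousseau (2015) and the Gaussian shift of Castillo (2012). The clock is perturbed as in Murphy et al. (1997), and the BB prior is exactly invariant under this perturbation. Let $\epsilon\asymp n^{-p/(2p+1)}$ be the rate $\epsilon_n$ used in (6), so that $\sqrt n\,\epsilon^2\to0$.

**Step 1: the least favorable direction.** Put

$$\alpha(s,y)=e^y\Gamma'(se^y),\qquad l(s,y,\delta)=\delta\log\alpha(s,y)-\Gamma(se^y).$$

Unless stated otherwise, functions of $(s,y)$ are evaluated at the truth. Let $\xi$ be additive with centered components, let $\gamma\in L^2(d\Lambda^*)$, and write $B_\gamma(t)=\int_0^t\gamma\,d\Lambda^*$. The score for the perturbation $f^*+\eta\xi$, $(1+\eta\gamma)\,d\Lambda^*$ is

$$\dot\ell_{\xi,\gamma}=\delta\gamma(T)+l_sB_\gamma(T)+l_y\xi(Z).$$

It is the counting process martingale integral of

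$$w=\gamma+a_1B_\gamma+a_2\xi,\qquad a_1=\partial_s\log\alpha,\quad a_2=\partial_y\log\alpha.$$

Thus $P\dot\ell_{\xi,\gamma}^2=\iint w^2\kappa\,d\Lambda^*d\mu$, where $\kappa=p_Z\bar G\alpha e^{-\Gamma}$ is bounded above and below for $t<\tau$. We also have

$$\int_0^tw\alpha\,d\Lambda^*=\alpha\,\{B_\gamma(t)+\Lambda^*(t)\xi(z)\}.$$

Taking $t=\tau$ and using $\int\xi\,d\mu=0$ bounds $\|\xi\|_2$ by $C\|w\|_2$. The same identity then bounds $\|B_\gamma\|_\infty$, and the definition of $w$ bounds $\|\gamma\|_2$. So the information norm is equivalent to the $L^2$ norm of $(\xi,\gamma)$.

By the Riesz theorem there is a pair $(\xi,\gamma)$ whose score $\dot\ell$ satisfies

$$P(\dot\ell\,\dot\ell_{\xi',\gamma'})=\psi(\xi',B_{\gamma'})\quad\text{for all }(\xi',\gamma').\tag{10}$$

This score is the efficient influence function. Varying $\gamma'$ in (10) gives

$$\int w\kappa\,d\mu+\int_t^\tau\!\!\int a_1w\kappa\,d\mu\,d\Lambda^*=\nu_0(t).$$

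Solving for $\gamma(t)$ shows that $\gamma$ has a left-continuous version of bounded variation. Varying $\xi'_a$ gives

$$\xi_a\int I\,d\mu_{-a}=\nu_a+\text{const}-\int\Big(k+I\sum_{a'\ne a}\xi_{a'}\Big)d\mu_{-a}.$$

Here $\mu_{-a}$ integrates over the other coordinates, $I=\int a_2^2\kappa\,d\Lambda^*$, and $k=\int a_2(\gamma+a_1B_\gamma)\kappa\,d\Lambda^*$. Both $I$ and $k$ are in $C^p$. Also $I$ is bounded below, since $a_2=1$ at $s=0$. Hence $\xi_a\in C^p$.

The concentration bound in Section A.4 now provides $\xi_n\in\mathbb H$ with $\|\xi_n-\xi\|_\infty\le C\epsilon$ and $\|\xi_n\|_{\mathbb H}\le C\sqrt n\,\epsilon$.

**Step 2: localization.** Put $r=f-f^*$, $\Delta=\Lambda-\Lambda^*$ and $k_1=l_{sy}B_\gamma+l_{yy}\xi$. Let $W_n(f)$, with prior law $N(0,\|\xi_n\|_{\mathbb H}^2)$, be the Paley–Wiener integral of $\xi_n$. Let $\mathcal A(M)$ be the set of $(f,\Lambda)$ satisfying

$$\|r\|_\infty\le M,\qquad\|r\|_2+\|\Delta\|_\infty\le M\epsilon,\qquad|W_n(f)|\le M\sqrt n\,\epsilon\|\xi_n\|_{\mathbb H},$$

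$$\mathbb P_nr^2\le M\epsilon^2,\qquad|(\mathbb P_n-P)k_1r|\le M\epsilon^2.$$

We claim that $\Pi\{\mathcal A(M)\mid\mathcal D_n\}\to1$ for large $M$.

The bounds on the norms of $r$ come from Corollary 1. Given these, the bound on $d$ first forces $\Lambda(\tau)$ to be bounded. It then gives $\sup_{t<\tau}\|\Lambda(t)e^f-\Lambda^*(t)e^{f^*}\|_2\le C\epsilon$, and hence $\|\Delta\|_\infty\le M_0\epsilon$ for some $M_0$. The bound on $W_n$ follows from (8).

For the two empirical bounds, fix $f$ satisfying the norm bounds. Work under $Q_f$ on the event $\|\Delta\|_\infty\le M_0\epsilon$. The function $k_1$ depends on $(\Lambda^*(T),\delta,Z)$ and is Lipschitz in its first argument. Let $k_{1i}^\circ$ be its value at

$$\big(U_i\wedge\Lambda^*(C_i),\ 1\{U_i\le\Lambda^*(C_i)\},\ Z_i\big).$$

These triples are i.i.d. from the model with link $f$. By (5),

$$|k_{1i}-k_{1i}^\circ|\le C\big[\epsilon+1\{|U_i-\Lambda^*(C_i)|\le M_0\epsilon\}\big].$$

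The three i.i.d. sequences

$$r(Z_i)^2,\qquad|r(Z_i)|\,1\{|U_i-\Lambda^*(C_i)|\le M_0\epsilon\},\qquad k_{1i}^\circ r(Z_i)$$

are bounded and have variances $O(\epsilon^2)$. Their means are $O(\epsilon^2)$, $O(\epsilon^2)$ and $Pk_1r+O(\epsilon^2)$, respectively. By Bernstein's inequality, for large $M$ the empirical bounds fail with $Q_f$-probability at most $Ce^{-(C_0+2)n\epsilon^2}$. The claim follows from (8).

**Step 3: expansion.** Fix $x\in\mathbb R$ and put $\eta=-x/\sqrt n$. Let $\mathcal T$ replace $f$ by $f+\eta\xi_n$ and $d\Lambda$ by $(1+\eta\gamma)\,d\Lambda$. The BB log likelihood is

$$\ell_n=\sum_i\{\delta_i\log\Delta\Lambda(T_i)+l(\Lambda(T_i),f(Z_i),\delta_i)\},$$

where $\Delta\Lambda$ still denotes a jump. Taylor expansion in $\eta$, the law of large numbers and the information identity give, uniformly on $\mathcal A(2M)$,

$$\ell_n\circ\mathcal T-\ell_n=-x\sqrt n\,\mathbb P_n\Psi-x^2V/2+o_P(1).$$

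Here $\Psi=\delta\gamma(T)+l_s\int_0^T\gamma\,d\Lambda+l_y\xi_n$, with $l_s$ and $l_y$ evaluated at $(f,\Lambda)$.

Integration by parts gives $\sup_t|\int_0^t\gamma\,d\Delta|\le C\epsilon$. Expanding $\Psi$ about the truth therefore yields

$$\mathbb P_n\Psi=\mathbb P_n\dot\ell+\mathbb P_n\{l_y(\xi_n-\xi)\}+\mathbb P_n\mathcal L+O(\epsilon^2),$$

where

$$\mathcal L=k_1r+(l_{ss}B_\gamma+l_{sy}\xi)\Delta(T)+l_s\int_0^T\gamma\,d\Delta.$$

The second term of the expansion has mean zero and variance $O(\epsilon^2/n)$.

Next, $(\mathbb P_n-P)\mathcal L=o_P(n^{-1/2})$ uniformly. For the first part of $\mathcal L$ this follows from Step 2. The other two parts are fixed bounded functions times functions of $T$ with bounded variation and uniform norm $O(\epsilon)$. Such products lie in a Donsker class (van der Vaart and Wellner, 1996), so asymptotic equicontinuity applies.

If $d\Delta=\gamma'\,d\Lambda^*$ with $\gamma'$ bounded, then $\mathcal L$ is a mixed second derivative of the log likelihood. The information identity and (10) give $P\mathcal L=-\psi(r,\Delta)$. For a step function $\Lambda$, spread each jump over a shrinking interval to its left. Left-continuity of $\gamma$ and $\nu_0$, with dominated convergence, gives the same identity. Hence, uniformly on $\mathcal A(2M)$,

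$$\ell_n\circ\mathcal T-\ell_n=x\sqrt n(\psi-\hat\psi)-x^2V/2+o_P(1).$$

**Step 4: change of variables.** The map $\mathcal T$ multiplies each jump of $\Lambda$ by a constant, so it preserves the BB prior. By the Cameron–Martin formula, its effect on the Gaussian prior is the factor

$$\exp\{-\eta W_n(f)-\eta^2\|\xi_n\|_{\mathbb H}^2/2\}=\exp\{O(\sqrt n\,\epsilon^2)\}$$

on $\mathcal A(2M)$. Therefore

$$\int_{\mathcal A(2M)}e^{x\sqrt n(\psi-\hat\psi)}\,d\Pi(\cdot\mid\mathcal D_n)=e^{x^2V/2+o_P(1)}\,\Pi\{\mathcal T\mathcal A(2M)\mid\mathcal D_n\}.$$

Since $n\epsilon^2\to\infty$, the map $\mathcal T^{-1}$ changes each quantity defining $\mathcal A(M)$ by an amount negligible relative to its bound. Thus $\mathcal T\mathcal A(2M)\supset\mathcal A(M)$ with probability tending to one.

The last display therefore tends to $e^{x^2V/2}$ in probability for every $x$. The continuity theorem for Laplace transforms, applied along subsequences, completes the proof. ∎
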